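# On the hardness of learning width-two acyclic DFAs with subquadratic hypotheses in any representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given examples of length $\ell$ that are consistent with a layered acyclic DFA (or OBDD) of width two, a consistent hypothesis of $O(\ell^2)$ bits can be found in polynomial time. We show that, unless NP = RP, no randomized polynomial-time algorithm achieves $\ell^{2-\varepsilon}$ bits in any representation that can be evaluated in polynomial time. More generally, consider layered acyclic DFAs with one accepting state whose transitions come from a fixed permutation group, with or without resets. Under the same assumption, we determine which of these classes admit nearly linear hypotheses and show that all the others require nearly quadratic ones. It follows that the smallest consistent branching program, circuit, two-way automaton and context-free grammar cannot be approximated within $N^{1/3-\varepsilon}$ for samples of size $N$, unless NP = RP.

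*Keywords:* Finite state machines; Decision diagrams; Approximation; Computational learning theory; Computational complexity

## 1. Introduction

A minimum consistency problem asks for a smallest representation, from a prescribed class, that accepts given positive examples and rejects given negative ones. It matters in learning theory because a short consistent hypothesis predicts well [4]. That argument depends only on the number of bits in the hypothesis. A learner of automata is free to answer with a grammar, a circuit or a program, and hardness for one class of answers says nothing about the others. The question for learning is therefore how short a consistent hypothesis *of any kind* can be found efficiently.

For deterministic finite automata (DFAs), Gold [8] and Angluin [1] proved the exact problem NP-hard, and Pitt and Warmuth [19] excluded every ratio polynomial in the optimum. Shimozono, Hirata and Shinohara [21] showed that hardness does not need cycles. They excluded the ratios $N^{1/28-\varepsilon}$ for acyclic DFAs and $N^{1/21-\varepsilon}$ for ordered binary decision diagrams (OBDDs) with a fixed order of variables, where $N$ is the size of the sample. They left open the case in which the order is free. Chalermsook, Laekhanukit and Nanongkai [6] raised the ratio for acyclic DFAs to $N^{1-\varepsilon}$ when the answer is a DFA, and to $N^{1/2-\varepsilon}$ when it may be nondeterministic. All these results restrict the form of the answer.

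Less is known without that restriction. Kearns and Valiant [13] showed, under cryptographic assumptions, that acyclic DFAs of polynomial size cannot be learned in any efficient representation. This does not apply to automata of width two, which are learnable with hypotheses of $O(\ell^2)$ bits on examples of length $\ell$ (Ergün, Kumar and Rubinfeld [7]; see also [5]). The automaton itself has only $O(\ell)$ bits. For targets that are general programs, Hirahara [11] proved that the shortest consistent program is NP-hard to approximate within a factor $\ell^{1/(\log\log \ell)^{O(1)}}$ under randomized reductions. Hirahara and Nanashima [12] obtained, for agnostic learning of programs, a factor nearly linear in the advice complexity of sampling.

In this paper, we show that the exponent 2 is optimal for width two in every efficient representation, unless NP = RP. It is NP-hard, under randomized reductions, to distinguish a sample consistent with a width-two automaton from one on which no program of $\ell^{2-\varepsilon}$ bits does appreciably better than guessing. On the other hand, $O(\ell^{2-\varepsilon})$ bits are attainable in randomized subexponential time. We also classify the layered automata with one accepting state that are built from a permutation group and resets, the components of the Krohn–Rhodes decomposition [15]. Commuting permutations alone, or resets alone, admit nearly linear hypotheses. Every other combination requires nearly quadratic ones, unless NP = RP.

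## 2. Acyclic DFA and representation-independent consistency problem

The alphabet is $\{0,1\}$. A *sample* $S=\langle S_1,S_0\rangle$ consists of two disjoint sets of strings, the positive and the negative examples. All examples of a sample have the same length $\ell\ge2$, and the *size* $N$ of the sample is their total length. A language *agrees* with a positive example if it contains it, and with a negative example if it does not. It is *consistent* with $S$ if it agrees with every example.

**Definition 1.** Let $T$ be a set of maps from a finite set $Q$ to itself. A *$T$-ADFA of length $\ell$* is an acyclic DFA whose states form layers $0,\dots,\ell$, each a copy of $Q$. For each position $1\le j\le\ell$ and symbol $\beta$, the $\beta$-transitions from layer $j-1$ to layer $j$ are given by a map in $T$. There is one initial state, in layer 0, and one accepting state, in layer $\ell$.

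A constant map is called a *reset*. For a group $G$ of permutations of $Q$, let $\overline G$ consist of $G$ and all resets. A *width-two ADFA* is a $T$-ADFA with $|Q|=2$ and all four maps in $T$. This is the case $T=\overline G$ with $|G|=|Q|=2$. It can be read as an OBDD with two nodes per level and two sinks.

**Definition 2.** A *representation scheme* is any mapping $R$ from binary strings, called *descriptions*, to languages. It is *efficient* if $x\in R(d)$ can be decided in time polynomial in $|d|+|x|$. The *consistency problem for $T$ in $R$* is specified as follows:

(i) the input is a sample that is consistent with some $T$-ADFA,

(ii) the output is a description $d$ such that $R(d)$ is consistent with the sample, and

(iii) the cost is the length $|d|$.

Programs for a universal machine, with no time bound, form a scheme. Circuits, grammars and decision diagrams form efficient schemes.

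The set $T$ is fixed throughout, and hidden constants may depend on it. The *weight* of a vector over the prime field $\mathbb F_p$ is its number of nonzero coordinates. We write $u\cdot v$ for the standard inner product, and $\mathcal L^\perp$ for the set of vectors orthogonal to a subspace $\mathcal L$. Products of permutations are applied from left to right.

## 3. Nonapproximability of the consistency problems in any representation

We begin with two upper bounds, each in a fixed efficient scheme. The first statement of the next lemma is essentially that of [7].

**Lemma 3.** *For a sample consistent with a width-two ADFA, a consistent description of $O(\ell^2)$ bits can be found in deterministic polynomial time. For every integer $t\ge1$, one of $O(\ell^2/t+\ell\log\ell)$ bits can be found with probability at least $3/4$ in time $\ell^{O(t)}N^{O(1)}$.*

**Proof.** Identify $Q$ with $\mathbb F_2$ so that 1 is accepting. The transition on symbol $\beta$ at position $j$ has the form $\sigma\mapsto\alpha_{j\beta}\sigma+\gamma_{j\beta}$, and it is a reset when $\alpha_{j\beta}=0$. Prefix every example with a symbol $x_0=1$ that resets to the initial state. Put $c_i=\gamma_{i0}+\gamma_{i1}$. If the last reset on $x$ occurs at position $j$, then the label of $x$ is $e+\sum_{i>j}c_ix_i$, where $e$ depends only on $j$ and $x_j$.

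We build a list of rules of the form "if $x_j=\beta$, answer $e+\sum_{i>j}c'_ix_i$", in which the first applicable rule decides. Let $S'$ be the set of examples not yet covered. For a triple $(j,\beta,e)$ that covers some example of $S'$, let $A(j,\beta,e)$ be the set of vectors $c'$ that make the rule correct on all the examples of $S'$ it covers. This set is empty or an affine space, and Gaussian elimination finds it.

At least one of these sets contains $c$. To see this, take the largest $j$ at which an example of $S'$ meets a reset, and let $\beta$ be the symbol of that reset. Every example of $S'$ with $x_j=\beta$ has its last reset at $j$. Thus we can always append a correct rule. No pair $(j,\beta)$ is used twice, so there are at most $2\ell+1$ rules. This proves the first statement.

For the second, keep an affine space $B$, initially $\mathbb F_2^\ell$. Use only triples for which $A(j,\beta,e)\cap B$ is nonempty and has codimension at most $\ell/t$ in $B$. If the construction gets stuck, restart it recursively with each nonempty $A(j,\beta,e)\cap B$ in place of $B$. Each restart lowers the dimension by more than $\ell/t$. The recursion therefore has depth less than $t$ and branching $O(\ell)$. A stuck run with $c\in B$ has a child whose space contains $c$, so some run finishes.

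For that run, take a point $v_0\in B$ and $\kappa=\lceil \ell/t+\log_2(8\ell+4)\rceil$ random vectors $v_1,\dots,v_\kappa$ in the direction space of $B$. They span a given quotient of dimension at most $\ell/t$ except with probability at most $2^{\ell/t-\kappa}$. So with probability at least $3/4$, every rule can take its vector from $v_0+\mathrm{span}(v_1,\dots,v_\kappa)$. We store $v_0,\dots,v_\kappa$ once and use $\kappa+O(\log\ell)$ bits per rule. $\square$

**Lemma 4.** *Let $T=G$ with $G$ abelian, or $T=\overline G$ with $G$ trivial. For a sample consistent with a $T$-ADFA, a consistent description of $O(\ell\log N)$ bits can be found in randomized polynomial time.*

**Proof.** In the second case the last reset determines the label. The language is thus a decision list of literals, and Rivest's algorithm [20] finds a consistent list with at most $2\ell+1$ rules.

In the first case, either no string is accepted, or acceptance is an affine equation in $x_1,\dots,x_\ell$ over the quotient of $G$ by the stabilizer of the initial state. In both events the accepted strings are the solutions of a system of affine equations modulo $2|G|$. By linear algebra, compute generators of the group $V$ of affine forms modulo $2|G|$ that vanish on $S_1$. Evaluation at a negative example is a nonzero homomorphism on $V$, so a random member of $V$ is nonzero there with probability at least $1/2$. With probability at least $3/4$, the common zero set of $O(\log N)$ random members is consistent with the sample. $\square$

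The following theorem covers all the remaining cases, including width two.

**Theorem 5.** *Let $T=\overline G$ with $G$ nontrivial, or $T=G$ with $G$ nonabelian, and let $0<\varepsilon<1$. There is a randomized polynomial-time reduction from 3CNF formulas $\varphi$ with $n$ variables to samples $S_\varphi$ of $\ell^2$ examples of a common length $\ell\ge n$ with the following property. For every representation scheme $R$, with probability $1-o(1)$ as $n\to\infty$:*

(i) *if $\varphi$ is satisfiable, then $S_\varphi$ is consistent with a $T$-ADFA;*

(ii) *if $\varphi$ is unsatisfiable, then no $R(d)$ with $|d|\le\ell^{2-\varepsilon}$ agrees with more than a fraction $\frac12+\ell^{-\varepsilon/4}$ of the examples.*

**Proof.** We first translate $\varphi$ into a linear space in which satisfying assignments give very sparse vectors. We then hide the labels by secret sharing and random masks, as in [11], and erase random shares. The examples fall into many groups, each with its own masks and erasures. One sparse vector decodes all the groups, and an automaton needs only one small entry per group to use it. Without a sparse vector, a description must spend nearly $\ell$ bits on each group that it predicts.

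The first step combines known ideas. Recovering an assignment from linearized moments of low rank appears in [9]. Tables of evaluations tied together by power sums were used in [17] to prove polynomial hardness for the nearest codeword problem. To obtain a nearly linear gap we use the encoding of Parvaresh and Vardy [18], with an interpolation argument as in [10]. We prove everything that we need.

Fix a prime $p$ as follows. If $T=\overline G$, let $g\in G$ be an element of prime order $p$. If $T=G$, let $g$ be a noncentral element of least order, and let $p$ divide that order. In this case $g^p$ is central.

By adding unused variables, we may assume that $\varphi$ has variables $w_1,\dots,w_n$, that $n$ is large, and that $w_1$ occurs in no clause. Let $\mathcal I$ be the family of subsets of $\{1,\dots,n\}$ with at most three elements, and write $w_I=\prod_{a\in I}w_a$. Express each clause $C$ as an equation $\sum_{I\in\mathcal I}C_Iw_I=0$ over $\mathbb F_p$ that holds at exactly the 0–1 points satisfying $C$.

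Let $K=\mathbb F_p[X]/(E)$, where $E$ is irreducible of degree $n$. Such an $E$ can be found in polynomial time [22]. An assignment $w\in\{0,1\}^n$ defines the element $z=\sum_aw_aX^{a-1}$ of $K$ and the sequences $\mu_I(j)=w_Iz^j$. If $w$ satisfies $\varphi$, then

$$\mu_I(pj)=\mu_I(j)^p\qquad\text{for } I\in\mathcal I,\tag{1}$$

$$\mu_I(j+1)=\sum_{a=1}^nX^{a-1}\mu_{I\cup\{a\}}(j)\qquad\text{for } |I|\le2,\tag{2}$$

$$\sum_{I\in\mathcal I}C_I\,\mu_I(j)=0\qquad\text{for every clause } C.\tag{3}$$

If the $\mu_I(j)$ are regarded as unknown elements of $K$, these equations are linear over $\mathbb F_p$.

**Lemma 6.** *Let $\mu_I(j)\in K$ be given for $I\in\mathcal I$ and $1\le j\le(p+1)r$. Suppose that (1)–(3) hold for $1\le j\le r$ and that $\mu_\emptyset(1)\ne0$. Suppose also that a nonzero polynomial $\gamma(Y)=\sum_i\gamma_iY^i$ over $\mathbb F_p$, of degree $d<r$, satisfies*

$$\sum_{i=0}^d\gamma_i\,\mu_I(i+j)=0\qquad\text{for } I\in\mathcal I \text{ and } 1\le j\le pr.\tag{4}$$

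*Then $\varphi$ is satisfiable.*

**Proof.** We have $d\ge1$, since $\mu_\emptyset(1)\ne0$. Keep the first $pr+d$ terms of each sequence and continue it by the recurrence (4), which then holds for all $j\ge1$. The equations (1)–(3) for $j\le r$ are unaffected.

Both sides of each of (1)–(3), as sequences in $j$, satisfy this recurrence. For $\mu_I(j)^p$ the reason is that $\gamma_i^p=\gamma_i$. For $\mu_I(pj)$ it is that $\gamma(Y^p)=\gamma(Y)^p$ is a multiple of $\gamma(Y)$. The other sides are shifts and linear combinations of the $\mu_I$. The two sides agree in their first $d$ terms, so (1)–(3) hold for all $j\ge1$.

As $K$ is finite, the sequences are ultimately periodic. Write a common period as $p^eP$ with $p\nmid P$. For a sufficiently large multiple $t$ of $n$, equation (1) gives $\mu_I(p^tj)=\mu_I(j)^{p^t}=\mu_I(j)$. Hence, for all $j\ge1$,

$$\mu_I(j+P)=\mu_I(p^tj+p^tP)=\mu_I(p^tj)=\mu_I(j).$$

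The algebraic closure of $K$ contains $P$ distinct $P$th roots of unity. Their Vandermonde matrix is invertible, so there is such a root $\zeta$ for which the values

$$c_I=\sum_{j=1}^P\mu_I(j)\zeta^{-j}$$

have $c_\emptyset\ne0$. Multiplication by $p$ permutes the residues modulo $P$. Thus (1) gives $c_I^p=c_I$, that is, $c_I\in\mathbb F_p$. Divide all the $c_I$ by $c_\emptyset$, so that $c_\emptyset=1$, and put $w_a=c_{\{a\}}$. By (2),

$$\zeta c_I=\sum_aX^{a-1}c_{I\cup\{a\}}\qquad\text{for }|I|\le2.$$

For $I=\emptyset$ this says that $\zeta=\sum_aX^{a-1}w_a$. Substitute this value and compare the coefficients of $1,X,\dots,X^{n-1}$. We obtain $c_{I\cup\{a\}}=w_ac_I$ for every $a$ and all $|I|\le2$. Taking $I=\{a\}$ shows that $w_a\in\{0,1\}$, and induction gives $c_I=w_I$ for all $I\in\mathcal I$. By (3), $w$ satisfies every clause. $\square$

**Lemma 7.** *For every fixed $0<\eta<1$ and all large $n$, one can compute from $\varphi$ in polynomial time integers $m,\theta$ with $n\le\theta\le m^\eta$, and a subspace $\mathcal L\subseteq\mathbb F_p^m$ with a distinguished coordinate 0, such that:*

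(a) *if $\varphi$ is satisfiable, then some $u\in\mathcal L$ with $u_0=1$ has weight at most $\theta$;*

(b) *otherwise, every $u\in\mathcal L$ with $u_0\ne0$ has weight at least $\theta m^{1-\eta}$.*

**Proof.** Choose an integer $k$ with $\eta k^2>3k+9$. Put $D=n^k$ and $r=D^k$, and let $q$ be the least power of $p$ with $q\ge(p+1)Dkn$. For $\mathbf e\in\{0,\dots,(p+1)D\}^k$ and $y\in\mathbb F_q^k$, write

$$\|\mathbf e\|=\sum_{i=1}^ke_iD^{i-1},\qquad y^{\mathbf e}=\prod_{i=1}^ky_i^{e_i},$$

with $0^0=1$. Note that $\|\mathbf e\|\le2(p+1)r$. We use the following unknowns:

- an element $u_0\in\mathbb F_p$, and elements $u(\xi,y,I)\in\mathbb F_p$ for $\xi\in\mathbb F_q$, $y\in\mathbb F_q^k$ and $I\in\mathcal I$;
- polynomials $F_{I,\mathbf e}\in\mathbb F_p[X]$ of degree less than $q$;
- elements $\mu_I(j)\in K$ for $0\le j\le2(p+1)r$.

We require (1)–(3) for $1\le j\le r$, and that $u_0$ be the constant coefficient of $\mu_\emptyset(1)$. For all $I$, $\mathbf e$ and $\xi$ we also require

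$$F_{I,\mathbf e}(\xi)=\sum_yu(\xi,y,I)\,y^{\mathbf e},\qquad F_{I,\mathbf e}\bmod E=\mu_I(\|\mathbf e\|).\tag{5}$$

This is a homogeneous linear system of polynomial size over $\mathbb F_p$. Let $\mathcal L$ be the projection of its solution space to the $u$-coordinates. Thus $m=1+q^{k+1}|\mathcal I|$. Put $\theta=qn^3$.

Suppose that $w$ satisfies $\varphi$, and take $w_1=1$. Let $z_i(X)$ be the polynomial of degree less than $n$ that represents $z^{D^{i-1}}\in K$. Set

$$\mu_I(j)=w_Iz^j,\qquad F_{I,\mathbf e}=w_I\prod_{i=1}^kz_i(X)^{e_i}.$$

These polynomials have degree less than $q$. Set $u(\xi,y,I)=w_I$ if $y=(z_1(\xi),\dots,z_k(\xi))$, and $u(\xi,y,I)=0$ otherwise. All the equations hold with $u_0=1$, and $u$ has weight at most $1+q|\mathcal I|\le\theta$.

Conversely, take a solution in which $u_0\ne0$ and $u$ has weight less than $r/\log_pq$. Let $W$ be the set of all $y$ such that $u(\xi,y,I)\ne0$ for some $\xi$ and $I$. We look for coefficients $\gamma_0,\dots,\gamma_{r-1}\in\mathbb F_p$ with

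$$\sum_{\mathbf e\in\{0,\dots,D-1\}^k}\gamma_{\|\mathbf e\|}\,y^{\mathbf e}=0\qquad\text{for all }y\in W.$$

These are $|W|\log_pq<r$ linear conditions over $\mathbb F_p$, so they have a nonzero solution. By (5), for each $I$ and each $\mathbf e'\in\{0,\dots,pD\}^k$ the polynomial

$$\sum_{\mathbf e\in\{0,\dots,D-1\}^k}\gamma_{\|\mathbf e\|}\,F_{I,\mathbf e+\mathbf e'}$$

vanishes on $\mathbb F_q$. Its degree is less than $q$, so it is zero. Every $j$ with $1\le j\le pr$ equals $\|\mathbf e'\|$ for some such $\mathbf e'$. Reducing modulo $E$ therefore gives (4), and $\varphi$ is satisfiable by Lemma 6.

Finally, $\theta=\Theta(n^{k+4})$ and $m=\Theta(n^{k^2+2k+4})$, while $r/\log_pq\ge n^{k^2-1}$ for large $n$. The choice of $k$ gives $n\le\theta\le m^\eta$ and $r/\log_pq\ge\theta m^{1-\eta}$. $\square$

We apply Lemma 7 with $\eta=\varepsilon/6$ and put $\Delta=m^{1-\eta}$. For each *group* $1\le i\le m$ and each $1\le a\le n$, the reduction independently chooses

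- an *erasure set* $Z_{ia}$, which contains each of the $m$ coordinates independently with probability $1/(2\theta)$, and
- a uniformly random *mask* $s_{ia}\in\mathbb F_p^m$.

We call these choices the *key*. Let $\mathcal L_{ia}$ be the subspace of vectors in $\mathcal L$ that vanish on $Z_{ia}$, and let $\mathbf 1_0$ be the unit vector at coordinate 0.

Given the key, a *record* $(i,v_1,\dots,v_n,\tau)$ with *label* $b$ is drawn as follows. Choose the group $i$, the label $b\in\{0,1\}$ and a tag $\tau\in\{0,1\}^n$ uniformly and independently. For each $a$, choose $\nu_a\in\mathcal L_{ia}^\perp$ uniformly and independently, and put

$$v_a=b\,\mathbf 1_0+s_{ia}+\nu_a .$$

Apart from the mask, $v_a$ is a sharing of $b$ by a linear code, as in [16], with the shares in $Z_{ia}$ replaced by random values.

**Lemma 8.** *Suppose that $\varphi$ is unsatisfiable. Let $H$ be a function from records to $\{0,1\}$ that does not depend on the key, and let $0<\delta<1$. The probability over the key that $H$ predicts the label of a random record with probability more than $\frac12+\delta$ is at most*

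$$2^m\left(\delta^{-2}e^{-\Delta/2}\right)^{\delta m}.$$

**Proof.** For a fixed key, let $A_i$ be the expectation of $(-1)^{H+b}$ over the records of group $i$. Then $H$ is correct with probability $\frac12+\frac1{2m}\sum_iA_i$.

Fix $i$. Write $\mathbf v=(v_1,\dots,v_n)$, $\mathbf s=(s_{i1},\dots,s_{in})$, and let $\omega$ be a primitive complex $p$th root of unity. Let $\Phi(\mathbf v)$ be the average of $(-1)^{H(i,\mathbf v,\tau)}$ over $\tau$, and expand

$$\Phi(\mathbf v)=\sum_{\mathbf u}\widehat\Phi(\mathbf u)\,\omega^{\mathbf u\cdot\mathbf v},\qquad \mathbf u=(u^1,\dots,u^n)\in(\mathbb F_p^m)^n.$$

The coefficients do not depend on the key, and $\sum_{\mathbf u}|\widehat\Phi(\mathbf u)|^2\le1$ by Parseval's identity.

Put $\sigma(\mathbf u)=\sum_au^a_0$. Let $U$ be the set of all $\mathbf u$ such that $\sigma(\mathbf u)\ne0$ and $u^a\in\mathcal L_{ia}$ for every $a$. Averaging over $\nu_a$ removes the terms with $u^a\notin\mathcal L_{ia}$. Averaging over $b$ as well, we obtain

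$$A_i=\sum_{\mathbf u\in U}\widehat\Phi(\mathbf u)\,\frac{1-\omega^{\sigma(\mathbf u)}}2\,\omega^{\mathbf u\cdot\mathbf s}.$$

The characters $\omega^{\mathbf u\cdot\mathbf s}$ are orthonormal functions of the masks. Hence, for fixed erasure sets,

$$\mathbb E_{\mathbf s}\,A_i^2\le\sum_{\mathbf u\in U}|\widehat\Phi(\mathbf u)|^2 .$$

Now fix $\mathbf u$ with $\sigma(\mathbf u)\ne0$, and choose $a$ with $u^a_0\ne0$. If $u^a\notin\mathcal L$, then $\mathbf u$ is never in $U$. Otherwise $u^a$ has weight at least $\theta\Delta$ by Lemma 7, and $\mathbf u\in U$ requires that $Z_{ia}$ miss its support. So

$$\Pr[\mathbf u\in U]\le\left(1-\frac1{2\theta}\right)^{\theta\Delta}\le e^{-\Delta/2}.$$

It follows that $\mathbb E A_i^2\le e^{-\Delta/2}$, and Markov's inequality gives $\Pr[A_i>\delta]\le\delta^{-2}e^{-\Delta/2}$.

If $H$ is correct with probability more than $\frac12+\delta$, then more than $\delta m$ groups have $A_i>\delta$. The $A_i$ are independent, because they depend on disjoint parts of the key. A union bound over the sets of groups proves the lemma. $\square$

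Next we write the records as strings and construct the automata. Let $[i]=0^{i-1}10^{m-i}$. For $v\in\mathbb F_p^m$, let $\langle v\rangle$ be the string in which each coordinate $c\in\{0,\dots,p-1\}$ is written as $1^c0^{p-1-c}$.

Suppose that $\varphi$ is satisfiable, and fix $u$ as in Lemma 7(a). Each $Z_{ia}$ misses the support of $u$ with probability at least $1/2$. So, except with probability at most $m2^{-n}$, every group $i$ has an index $a(i)$ with $u\in\mathcal L_{i,a(i)}$. Put $\beta_i=u\cdot s_{i,a(i)}$. Then every record of group $i$ satisfies

$$u\cdot v_{a(i)}-\beta_i=b.\tag{6}$$

In both constructions below, every transition that is not specified is the identity map. Elements of $\mathbb F_p$ in exponents are read as integers in $\{0,\dots,p-1\}$.

*The case $T=\overline G$.* With $v_{n+1}=0$, a record is written as

$$[i]\,\langle v_1-v_2\rangle\;[i]\,\langle v_2-v_3\rangle\cdots[i]\,\langle v_n-v_{n+1}\rangle\;\tau .$$

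Identify a nontrivial orbit of $g$ with $\mathbb F_p$, so that $g$ adds 1. Let 0 be the initial state and 1 the accepting state. At every position belonging to coordinate $j$ of a vector, the 1-transition is $g^{u_j}$. Reading $\langle v\rangle$ thus adds $u\cdot v$ to the state.

For each $i$, let the 1-transition at the $i$th position of the $a(i)$th block $[\,\cdot\,]$ be the reset to $-\beta_i$. A record of group $i$ meets exactly this one reset. The differences read after it sum to $v_{a(i)}$, so the final state is $b$ by (6). When $|Q|=2$, this is a width-two ADFA.

*The case $T=G$.* Here we select a block by a commutator, in the manner of Barrington [3]. Take $h\in G$ that does not commute with $g$, and put $\kappa(t)=h^{-1}g^thg^{-t}$. Since $g^p$ is central, $\kappa(t)$ depends only on $t$ modulo $p$. The permutation $\kappa(0)$ is the identity and $\kappa(1)$ is not.

A record is written as the concatenation of the segments

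$$[i]\,\langle v_a\rangle\,[i]\,\langle v_a\rangle\qquad(a=1,\dots,n),$$

followed by $\tau$. At the positions of coordinate $j$, the 1-transition is $g^{u_j}$ in the first copy of $\langle v_a\rangle$ and $g^{-u_j}$ in the second. For each $i$, the 1-transitions at the $i$th positions of the two blocks $[\,\cdot\,]$ of segment $a(i)$ are $h^{-1}g^{-\beta_i}$ and $hg^{\beta_i}$, respectively.

On a record of group $i$, every segment other than $a(i)$ acts as the identity. Segment $a(i)$ acts as $\kappa(u\cdot v_{a(i)}-\beta_i)=\kappa(b)$. Take a state moved by $\kappa(1)$ as the initial state, and its image as the accepting state. The automaton then accepts exactly when $b=1$.

It remains to draw the sample. In both cases the string depends only on the record, and its length satisfies $m\le\ell=O(nm)=O(m^{1+\eta})$. The reduction draws one key and then $\ell^2$ independent labeled records, and outputs their strings as $S_\varphi$. This takes polynomial time. Except with probability at most $\ell^42^{-n}$, all tags differ, so the strings form a sample. Statement (i) has been proved above.

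For (ii), put $\delta=\frac12\ell^{-\varepsilon/4}$. Each description defines a function $H$ on records that does not depend on the key. Since $\delta\Delta\to\infty$ and $\log(1/\delta)=o(\Delta)$, the bound in Lemma 8 is at most $e^{-\delta m\Delta/4}$ for large $n$. Moreover,

$$\delta m\Delta=\delta m^{2-\eta}=\Omega\!\left(\ell^{2-3\eta-\varepsilon/4}\right)=\Omega\!\left(\ell^{2-3\varepsilon/4}\right).$$

Suppose that, for the chosen key, $H$ is correct with probability at most $\frac12+\delta$. By Hoeffding's inequality, it agrees with more than a fraction $\frac12+2\delta$ of the $\ell^2$ records with probability at most $\exp(-\frac12\ell^{2-\varepsilon/2})$.

There are fewer than $2^{\ell^{2-\varepsilon}+1}$ descriptions of length at most $\ell^{2-\varepsilon}$. Both failure probabilities remain $o(1)$ when multiplied by this number, which proves (ii). $\square$

Together with Lemmas 3 and 4, the theorem gives the classification.

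**Corollary 9.** *Assume* NP $\ne$ RP, *and let $T$ be $G$ or $\overline G$ for a finite permutation group $G$.*

(i) *If $T$ is an abelian group, or consists of the identity and resets, then the consistency problem for $T$ can be solved with $O(\ell\log N)$ bits in randomized polynomial time, in a suitable efficient scheme.*

(ii) *Otherwise, for every efficient scheme and every $\varepsilon>0$, no randomized polynomial-time algorithm solves it with $\ell^{2-\varepsilon}$ bits. Nor can $T$-ADFAs be PAC-learned in polynomial time with hypotheses of that length, even with a constant error below $1/2$.*

*For width-two ADFAs, the least attainable exponent is exactly 2.*

**Proof.** Statement (i) is Lemma 4. For (ii) we may assume $\varepsilon<1$. Run the supposed algorithm on $S_\varphi$, or the supposed learner on the uniform distribution over $S_\varphi$, and stop it at its time bound. Accept if it returns a description of at most $\ell^{2-\varepsilon}$ bits whose agreement exceeds $\frac12+\ell^{-\varepsilon/4}$. This can be checked because the scheme is efficient. By Theorem 5 we obtain NP $\subseteq$ BPP, which implies NP = RP [14]. The last statement follows from (ii) and Lemma 3. $\square$

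The theorem also applies to the usual minimum consistency problems. Below, the size of an automaton counts states and transitions, and the size of a grammar is the total length of its rules. In the other classes, size counts nodes.

**Corollary 10.** *Unless* NP = RP, *for no $\varepsilon>0$ can a smallest consistent member of any of the following classes be approximated within $N^{1/3-\varepsilon}$ in randomized polynomial time: OBDDs with a freely chosen order, unrestricted branching programs, two-way nondeterministic automata, context-free grammars, and formulas or circuits over the full binary basis. This holds even for samples consistent with a width-two ADFA.*

**Proof.** In each class, a width-two ADFA can be simulated on strings of length $\ell$ by a member of size $O(\ell)$. A member of size $s$ has a description of $O(s\log(s\ell))$ bits in an efficient scheme. The samples of Theorem 5 have $N=\ell^3$. For satisfiable $\varphi$, the approximation algorithm would therefore find a consistent description of $O(\ell^{2-3\varepsilon}\log\ell)\le\ell^{2-\varepsilon}$ bits. We conclude as in Corollary 9. $\square$

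## 4. Conclusion

Assuming NP $\ne$ RP, we have determined the exponent of the hypothesis length that efficient learning of width-two acyclic DFAs requires. Such an automaton has a description of linear length and is learnable in polynomial time, yet every efficient learner needs nearly quadratic length in the worst case. Reordering the variables, adding cycles or answering with a circuit does not help. This also gives hardness for the case of a free variable order raised in [21]. When the answer must itself be a one-way automaton, the ratios of [6] are larger than that of Corollary 10.

Our upper and lower exponents match for width two. For the other hard classes we have proved only the lower bound. Whether NP $\ne$ RP alone forces a larger exponent at some larger width remains open; see [2,12] for obstacles to results of that kind. It is also open to extend the classification to arbitrary monoids of transitions, and to decide whether the time $2^{O(\ell^\varepsilon\log\ell)}$ that Lemma 3 needs for $O(\ell^{2-\varepsilon})$ bits is optimal.

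## References

[1] D. Angluin, On the complexity of minimum inference of regular sets, Inform. and Control 39 (1978) 337–350.

[2] B. Applebaum, B. Barak, D. Xiao, On basing lower-bounds for learning on worst-case assumptions, in: Proc. 49th Annual Symposium on Foundations of Computer Science, 2008, pp. 211–220.

[3] D.A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, J. Comput. System Sci. 38 (1989) 150–164.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth, Occam's razor, Inform. Process. Lett. 24 (1987) 377–380.

[5] N.H. Bshouty, C. Tamon, D.K. Wilson, On learning width two branching programs, Inform. Process. Lett. 65 (1998) 217–222.

[6] P. Chalermsook, B. Laekhanukit, D. Nanongkai, Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs, in: Proc. 55th Annual Symposium on Foundations of Computer Science, 2014; arXiv:1408.0828.

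[7] F. Ergün, S.R. Kumar, R. Rubinfeld, On learning bounded-width branching programs, in: Proc. 8th Annual Conference on Computational Learning Theory, 1995, pp. 361–368.

[8] E.M. Gold, Complexity of automaton identification from given data, Inform. and Control 37 (1978) 302–320.

[9] V. Guruswami, X. Ren, S. Tang, Strong inapproximability for a promise rank problem, arXiv:2605.11545, 2026.

[10] V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, J. ACM 56 (2009), Article 20.

[11] S. Hirahara, NP-hardness of learning programs and partial MCSP, in: Proc. 63rd Annual Symposium on Foundations of Computer Science, 2022; ECCC Report TR22-119.

[12] S. Hirahara, M. Nanashima, A sharp characterization of Pessiland, ECCC Report TR26-052, 2026.

[13] M. Kearns, L.G. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

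[14] K.-I Ko, Some observations on the probabilistic algorithms and NP-hard problems, Inform. Process. Lett. 14 (1982) 39–43.

[15] K. Krohn, J. Rhodes, Algebraic theory of machines I, Trans. Amer. Math. Soc. 116 (1965) 450–464.

[16] J.L. Massey, Minimal codewords and secret sharing, in: Proc. 6th Joint Swedish–Russian International Workshop on Information Theory, 1993, pp. 276–279.

[17] OpenAI, manuscript on polynomial-factor hardness of the closest vector and nearest codeword problems, 2026 (cited from memory, for attribution only).

[18] F. Parvaresh, A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, in: Proc. 46th Annual Symposium on Foundations of Computer Science, 2005, pp. 285–294.

[19] L. Pitt, M.K. Warmuth, The minimum consistent DFA problem cannot be approximated within any polynomial, J. ACM 40 (1993) 95–142.

[20] R.L. Rivest, Learning decision lists, Machine Learning 2 (1987) 229–246.

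[21] S. Shimozono, K. Hirata, A. Shinohara, On the hardness of approximating the minimum consistent acyclic DFA and decision diagram, Inform. Process. Lett. 66 (1998) 165–170.

[22] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, Math. Comp. 54 (1990) 435–447.
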